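\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\card}{card}

\title{Evolutionary games on the lattice: an open winning region for the supercritical multitype contact process with density-dependent birth rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spatial game of K\"oppl, Lanchier and Mercer, a two-type contact process on $\Z^d$ in which the natural birth rate $\lambda$ is modified by a payoff matrix $(a_{ij})$. We assume that $\lambda$ is supercritical for the contact process. Let $\alpha$ and $\delta$ be the largest positive part and the largest negative part of $a_{11},a_{12},-a_{21},-a_{22}$. In every dimension, we prove that strategy 1 wins whenever $\delta<\kappa\min(\alpha,1)$, where $\kappa>0$ depends only on $d$ and $\lambda$. The case $\delta=0$ settles a conjecture of these authors on negative intra payoffs, and shows that an arbitrarily small inter payoff, acting alone, decides the winner. In the whole region, a single type 1 player survives with positive probability, and surviving 1s clear a linearly growing ball of 2s. We also obtain exponential extinction of the 2s from translation-invariant product measures with a positive density of 1s, and complete convergence when the intra payoffs vanish. The proof rests on a renewal inequality in which gains and losses are both measured by the contacts between the two types.
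\end{abstract}

\section{Introduction}

In evolutionary game theory, the reproductive success of an individual depends on the strategies of those it meets~\cite{MS}. Most rigorous work on lattice versions of this idea concerns perturbations of the voter model, in which no site is ever vacant; see~\cite{CDP,D14}. K\"oppl, Lanchier and Mercer~\cite{KLM} proposed a model with vacant sites, built on the multitype contact process. Their two strategies have the same natural birth and death rates, so any selection comes from the payoffs.

Selection is well understood when the birth rates are constant and the death rates are equal. Neuhauser~\cite{N} proved that the type with the larger birth rate, if supercritical, wins from translation-invariant initial distributions. Mountford, Barrios Pantoja and Valesin~\cite{MBV} extended this to arbitrary initial configurations, with a linear speed of invasion and a complete convergence theorem. These arguments use birth events that are always available to one type and never to the other. In~\cite{KLM}, such events are extracted from a positive intra payoff. That comparison does not cover negative intra payoffs, which destroy attractiveness, or inter payoffs, which act only where the two types touch. For a related model with an advantage of the latter kind, the Durrett--Levin model of allelopathy, Lanchier and Mercer~\cite{LM} showed that weak inhibition decides between equally fit species when $d\geq3$.

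Here we treat the four payoffs by a single argument, valid in all dimensions for a supercritical natural birth rate. The argument also tolerates payoffs of the unfavorable sign, up to a fixed fraction of the advantage when the advantage is small.

\section{Model description and main results}

The state at time $t$ is a configuration $\xi_t:\Z^d\to\{0,1,2\}$, where 0 stands for a vacant site. Let $f_j(x,\xi)$ be the fraction of the $2d$ nearest neighbors of $x$ that are in state $j$. A type $i$ player at $x$ has fitness
$$\Phi(x,\xi)=\lambda\exp\big(a_{i1}f_1(x,\xi)+a_{i2}f_2(x,\xi)\big),$$
and, for $i=1,2$, the transition rates at $x$ are
$$c_{0\to i}(x,\xi)=\frac1{2d}\sum_{y\sim x}\Phi(y,\xi)\,\ind\{\xi(y)=i\},\qquad c_{i\to0}(x,\xi)=1.$$
We write $\xi^i_t$ for the set of sites in state $i$, and $S_i=\{\xi_t^i\neq\varnothing\text{ for all }t\}$. The sup norm is denoted by $|\cdot|$, and $\Lambda_r(x)=\{y\in\Z^d:|y-x|\leq r\}$, with $\Lambda_r=\Lambda_r(0)$. Let $\lambda_c$ be the critical value of the contact process, normalized as above. As in~\cite{KLM}, a strategy \emph{wins} if its density stays bounded away from zero while that of the other tends to zero.

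The strength of the payoffs that favor strategy 1, and of those that favor strategy 2, is measured by
$$\alpha=\max(0,a_{11},a_{12},-a_{21},-a_{22}),\qquad \delta=\max(0,-a_{11},-a_{12},a_{21},a_{22}).$$
Theorem 3 of~\cite{KLM} states that the 1s win when $\lambda>\lambda_c$, $\delta=0$ and $a_{11}>0$. In our main result, $\eta_t\subset\Z^d$ is the contact process with parameter $\lambda e^{-\delta}$ started from $\Z^d$, coupled with $\xi_t$ as in Section~\ref{sec:graph}.

\begin{theorem}\label{th:main}
Let $d\geq1$ and $\lambda>\lambda_c$. There is $\kappa=\kappa(d,\lambda)>0$ with the following property. Assume that
\begin{equation}\label{eq:cond}
\delta<\kappa(\alpha\wedge1),
\end{equation}
and let $v=\kappa(\alpha\wedge1)$. Then $\lambda e^{-\delta}>\lambda_c$ and, for every initial configuration with at least one type 1 player, $P(S_1)>0$. Moreover, almost surely on $S_1$,
\begin{equation}\label{eq:takeover}
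\xi^2_t\cap\Lambda_{vt}=\varnothing\quad\text{and}\quad\eta_t\cap\Lambda_{vt}\subset\xi_t^1\quad\text{for all large }t.
\end{equation}
In particular, the 1s win from every configuration with infinitely many 1s: for all $x$,
$$\lim_{t\to\infty}P(\xi_t(x)=2)=0\quad\text{and}\quad\liminf_{t\to\infty}P(\xi_t(x)=1)>0.$$
\end{theorem}

The region~\eqref{eq:cond} is open, and it contains every nonzero matrix with $a_{11},a_{12}\geq0\geq a_{21},a_{22}$. Exchanging the two types exchanges $\alpha$ and $\delta$. Hence, for $\lambda>\lambda_c$, the 2s win when $a_{11}<0$ and $a_{12}\leq0\leq a_{21},a_{22}$, which is the conjecture stated after Theorem 3 in~\cite{KLM}. If three payoffs vanish, the winner changes exactly when the fourth crosses zero. For the inter payoffs, the earlier result~\cite[Theorem 4]{KLM} is restricted to $d=1$ and to one initial configuration.

The same symmetry shows that, for small payoffs, \eqref{eq:cond} is optimal up to the value of $\kappa$: when $\alpha,\delta\leq1$, the 1s win if $\delta<\kappa\alpha$ and lose if $\delta>\alpha/\kappa$. We do not treat the intermediate ratios, and Theorems 1, 2 and 4 of~\cite{KLM} include matrices that our result does not cover.

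The next two theorems describe the convergence more precisely.

\begin{theorem}\label{th:exp}
Assume $\lambda>\lambda_c$ and~\eqref{eq:cond}, and start from a translation-invariant product measure with a positive density of 1s. There are $c',C'>0$ such that, for all $t\geq0$,
$$P(\xi^2_s\cap\Lambda_{vs}\neq\varnothing\text{ for some }s\geq t)\leq C'e^{-c't}.$$
\end{theorem}

\begin{theorem}\label{th:cc}
Assume $\lambda>\lambda_c$, \eqref{eq:cond} and $a_{11}=a_{22}=0$. Let $\nu_i$, $i=1,2$, be the upper invariant measure of the contact process with parameter $\lambda$, with all players of type $i$, and let $\nu_0$ be the point mass on the empty configuration. From any initial configuration, the law of $\xi_t$ converges weakly to
$$P(S_1)\,\nu_1+P(S_2\setminus S_1)\,\nu_2+P(S_1^c\cap S_2^c)\,\nu_0.$$
\end{theorem}

To prove Theorem~\ref{th:main}, we follow ancestral lines in $\eta_t$. Without selection, the probability of finding a 2 satisfies a renewal equation with a symmetric kernel, up to a boundary term. Selection adds a gain and a loss for the 1s. When $\alpha\leq1$, the presence of both types near a point produces a gain of order at least $\alpha$ and a loss of order at most $\delta$. Part of the gain pays for the loss. The rest allows us to give the kernel a drift in any chosen direction, which leads to linear growth.

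Several ingredients come from earlier work. The renewal structure of the first ancestor is due to Neuhauser~\cite{N}, following Kuczek~\cite{K}. Free paths and the steering of ancestral lines are used in~\cite{MBV}, and steering goes back to work on the biased voter model~\cite{BGr}. The local patterns of Lemma~\ref{lem:contact} extend the good double arrows of~\cite{KLM}. The new step is the comparison of gain, loss and drift in Lemmas~\ref{lem:contact}--\ref{lem:weight}, which needs neither attractiveness nor a dual process for $\xi_t$.

Section~\ref{sec:graph} constructs the processes, and the three remaining sections prove the three theorems in order.

\section{Graphical representation}\label{sec:graph}

Fix $d$ and $\lambda>\lambda_c$, assume~\eqref{eq:cond}, and set
$$\ep=(\alpha\wedge1)/4d,\qquad\lambda_1=\lambda e^{-\delta},\qquad\lambda_2=\lambda e^{\delta},\qquad\lambda_*=(\lambda+\lambda_c)/2.$$
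We take $\kappa$ small enough that $\delta\leq\ep/2$ and $\lambda_1\geq\lambda_*$; it will be decreased twice more. The positive constants $c,C$ may change from line to line but \emph{depend only on $d$ and $\lambda$}. The constants $c',C'$ may also depend on the payoffs.

The fitness of a 1 is always at least $\lambda_1$, and that of a 2 is at most $\lambda_2$. Fix a pair $(i,j)$ such that $a_{ij}$ realizes the maximum defining $\alpha$. Since $\alpha/2d-\delta\geq\ep$, a type $i$ player with at least one type $j$ neighbor has
\begin{equation}\label{eq:adv}
\Phi\geq\lambda e^{\ep}\ \text{ if }i=1,\qquad\Phi\leq\lambda e^{-\ep}\ \text{ if }i=2.
\end{equation}

We use a Harris construction with time axis $\R$. Each site carries crosses at rate one. Each oriented edge carries arrows, whose times and labels $(t,U)$ form a Poisson process on $\R\times(0,M]$ with intensity $dt\,dU/2d$, where $M=\lambda\exp(1+\alpha+\delta)$. These processes are independent, and their points are called \emph{marks}. A cross empties its site. An arrow $x\to y$ produces a birth if $x$ is occupied, $y$ is vacant and $U\leq\Phi(x,\xi_{t-})$. Let $\F_t$ be generated by $\xi_0$ and the marks in $[0,t]$. We call an arrow
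\begin{itemize}
\item \emph{basic} if $U\leq\lambda_1$, \emph{adverse} if $\lambda_1<U\leq\lambda_2$, and \emph{ordinary} in either case;
\item \emph{converting} if $U\leq\lambda_1/2$, and \emph{plain} if $\lambda_1/2<U\leq\lambda_1$;
\item \emph{special} if $i=1$ and $\lambda_2<U\leq\lambda e^\ep$, or if $i=2$ and $\lambda e^{-\ep}<U\leq\lambda_1$.
\end{itemize}
The 1s can use all basic arrows, and the 2s can only use ordinary arrows. Special arrows occur on each edge at rate at least $c\ep$, and they are plain when $i=2$.

A \emph{path} moves forward in time, avoids crosses, and may jump along ordinary arrows. It is \emph{basic} if all the arrows it uses are basic. Counting sequences of arrows gives
\begin{equation}\label{eq:speed}
P(\text{some path of duration $\leq s$ ending at $(x,t)$ has $\geq m$ jumps})\leq\frac{(\lambda_2s)^m}{m!}\leq e^{Cs-m}.
\end{equation}
We let $\eta_t$ be the set of sites reached at time $t$ by basic paths from $\Z^d\times\{0\}$.

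We next define an auxiliary process $\zeta_t:\Z^d\to\{0,1,2\}$. Initially, $\zeta_0=1$ on $\xi_0^1$ and $\zeta_0=2$ elsewhere. Crosses empty their sites. The 1s give birth onto vacant sites through basic arrows, and the 2s do so through ordinary arrows. In addition, at a converting arrow $x\to y$ with
$$\zeta_{t-}(x)=1,\qquad\zeta_{t-}(y)=2,\qquad\xi_{t-}(y)\neq2,$$
we set $\zeta_t(y)=1$. The triple $(\xi,\eta,\zeta)$ has bounded rates and finite range, so it is well defined and strong Markov.

\begin{proposition}\label{prop:coupling}
For all $t\geq0$, we have $\zeta^1_t\subset\xi^1_t\cap\eta_t$, $\xi_t^2\subset\zeta_t^2$ and $\eta_t\subset\zeta_t^1\cup\zeta_t^2$. Moreover:
\begin{enumerate}
\item[(a)] if $\zeta_t(x)=m\neq0$ and $0\leq s\leq t$, there is a path from $\zeta_s^m\times\{s\}$ to $(x,t)$;
\item[(b)] if $\zeta$ is nonzero at the start of a basic path, it is nonzero along the whole path.
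\end{enumerate}
\end{proposition}

\begin{proof}
The inclusions hold at time 0 and are preserved by crosses. Consider an arrow $x\to y$ at time $t$. If $y$ joins $\zeta^1$, then the arrow is basic, $x\in\xi^1_{t-}\cap\eta_{t-}$ and $\xi_{t-}(y)\neq2$, so $y\in\xi^1_t\cap\eta_t$. In particular, conversions preserve the second inclusion. If $y$ joins $\xi^2$, then the arrow is ordinary, $\zeta_{t-}(x)=2$ and $\zeta_{t-}(y)\neq1$, so $\zeta_t(y)=2$. Finally, a basic arrow whose tail is occupied in $\zeta$ leaves its head occupied, which gives (b) and the third inclusion. Tracing births and conversions backward gives (a).
\end{proof}

We need three facts about the supercritical contact process. Let $\tau^B$ be the extinction time of the process with parameter $\lambda_1$ started from $B$, and write $\tau=\tau^{\{0\}}$. Uniformly in $\lambda_1\in[\lambda_*,\lambda]$,
\begin{gather}
\rho:=P(\tau=\infty)\geq c\quad\text{and}\quad P(t<\tau<\infty)\leq Ce^{-ct},\label{eq:tail}\\
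P(\eta_t\cap B=\varnothing)\leq P(\tau^B<\infty)\leq e^{-c\card B},\label{eq:hole}\\
P(\text{there is a basic path from $(0,0)$ to $(y,t)$})\geq c\quad\text{for }t\geq C,\ |y|\leq ct.\label{eq:hit}
\end{gather}
The uniform bounds~\eqref{eq:tail} are in~\cite[Proposition 5]{GM}. By monotonicity, the other estimates only need to be checked at $\lambda_*$. There, \eqref{eq:hole} follows from self-duality and~\cite[Theorem I.2.30]{L}. For~\eqref{eq:hit}, the shape theorem (\cite{BG}, \cite[Theorem 3]{GM}) says that, almost surely on $\{\tau=\infty\}$, the process started from the origin agrees with $\eta_t$ on $\Lambda_{ct}$ for all large $t$. It then suffices to note that $P(\tau=\infty,\,y\in\eta_t)\geq\rho^2$ by the Harris--FKG inequality.

\section{Proof of Theorem~\ref{th:main}}

We first build the renewal kernels, which involve only crosses and basic arrows. For an integer $n\geq0$, the \emph{dual} $\hat\eta_n(x,t)$ is the set of sites $y$ with a basic path from $(y,t-n)$ to $(x,t)$. Suppose that it is nonempty. Run the contact process from full occupancy at time $t-n$, suppressing births onto occupied sites, and follow the ancestral line of the individual at $(x,t)$. This line starts at a site $Y_n(x,t)$, called the \emph{first ancestor}. It is a \emph{free} basic path: whenever it jumps to a site $y$ at a time $s$, no basic path joins $\Z^d\times\{t-n\}$ to $(y,s-)$.

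The \emph{trials} for $(x,t)$ from depth $n_1\geq1$ are defined recursively. If $n_k=\infty$ or $\hat\eta_{n_k}(x,t)=\varnothing$, we stop. Otherwise there is a trial at depth $n_k$ with \emph{candidate} $y=Y_{n_k}(x,t)$, and we set
$$n_{k+1}=n_k+\inf\{m\geq1:\hat\eta_m(y,t-n_k)=\varnothing\}.$$
Let $\ell\geq1$ be an integer, to be fixed in Lemma~\ref{lem:kernel}. For $\omega\in\{0,\pm e_1,\dots,\pm e_d\}$, we define the \emph{$\omega$-search} at $(x,t)$ as follows.
\begin{itemize}
\item The $0$-search consists of the trials for $(x,t)$ from depth 1.
\item For $\omega\neq0$, the search begins with a trial at depth 0 with candidate $x+\ell\omega$. It continues with the trials for $(x-\ell\omega,t)$ from depth $\inf\{m\geq1:\hat\eta_m(x+\ell\omega,t)=\varnothing\}$.
\end{itemize}
Let $T_\omega(n,z)$ be the event that this search has a trial at depth $n$ with candidate $x+z$. It depends only on the crosses and basic arrows in $(t-n,t]$. Set
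$$T_\omega(n)=\bigcup_zT_\omega(n,z),\qquad q_\omega(n,z)=P(T_\omega(n,z)).$$

For an integer $t\geq1$, call a trial \emph{successful} if its depth $n$ is at most $t$ and its candidate is in $\eta_{t-n}$. Then
\begin{equation}\label{eq:success}
\text{the $\omega$-search has exactly }\ind\{\eta_t\cap\{x+\ell\omega,x-\ell\omega\}\neq\varnothing\}\text{ successful trials.}
\end{equation}
Indeed, the dual of each candidate is empty by the depth of the next trial, so only the last trial of depth at most $t$ can succeed. If it does, a basic path joins time 0 to one of the points $(x\pm\ell\omega,t)$. If no trial succeeds, the search has stopped at a depth at most $t$, at which the duals of both points are empty.

\begin{lemma}\label{lem:kernel}
One can choose $\ell=\ell(d,\lambda)$ so that the following hold.
\begin{enumerate}
\item[(a)] $P(T_\omega(n))\leq Ce^{-cn}$ and $q_\omega(n,z)\leq Ce^{-c(n+|z|)}$.
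\item[(b)] $q_{-\omega}(n,z)=q_\omega(n,-z)$ and $\sum_{n,z}q_0(n,z)=1$.
\item[(c)] There is $\mu\geq1$ such that $\sum_{n,z}z\,q_\omega(n,z)=\mu\omega$ for all $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the marks above a trial, the next increment of depth has the law of $\lceil\tau\rceil$, by self-duality. By~\eqref{eq:tail}, $E(e^{c\lceil\tau\rceil};\tau<\infty)\leq1-\rho/2$ for small $c$. Hence
$$\sum_ne^{cn}P(T_\omega(n))\leq e^c\sum_{k\geq0}(1-\rho/2)^k\leq C.$$
Together with~\eqref{eq:speed}, this gives
\begin{equation}\label{eq:ell}
q_\omega(n,z)\leq\min\big(Ce^{-cn},e^{Cn-|z+\ell\omega|}\big)\leq Ce^{-c(n+|z+\ell\omega|)}\quad\text{for }n\geq1,
\end{equation}
with constants that do not depend on $\ell$. This proves (a) once $\ell$ is fixed.

The number of trials is almost surely finite. As in~\eqref{eq:success}, there is exactly one candidate whose dual lives forever if the dual of one of $(x\pm\ell\omega,t)$ lives forever, and there is none otherwise. Writing $m_\omega=\sum_{n,z}q_\omega(n,z)$ and using the independence of disjoint time intervals, we get
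$$\rho\,m_\omega=P(\tau^{\{\ell\omega,-\ell\omega\}}=\infty).$$
Thus $m_0=1$. The other claim in (b) is reflection symmetry.

For $\omega\neq0$, the Harris--FKG inequality gives $m_\omega\leq2-\rho$. Also,
$$\sum_{n,z}z\,q_\omega(n,z)=(2-m_\omega)\ell\omega+\sum_{n\geq1,\,z}(z+\ell\omega)\,q_\omega(n,z).$$
By the symmetries of the lattice, this equals $\mu\omega$ with $\mu$ independent of $\omega$. By~\eqref{eq:ell}, $\mu\geq\rho\ell-C$, which is at least 1 for a suitable $\ell=\ell(d,\lambda)$. The case $\omega=0$ of (c) follows from (b).
\end{proof}

Now fix integers $s_0\geq0$ and $L\geq1$, and let $\mathcal E=\{\zeta^2_{s_0}\cap\Lambda_L=\varnothing\}$. For integers $t\geq s_0$, define
\begin{align*}
p(x,t)&=P(\mathcal E,\ x\in\eta_t\cap\zeta_t^2),\\
I_r(x,t)&=P(\mathcal E,\ \Lambda_r(x)\text{ meets both }\zeta_t^1\text{ and }\zeta^2_t).
\end{align*}
For integers $t>s_0$, define the \emph{gain}
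$$G(x,t)=P(\mathcal E,\ \hat\eta_1(x,t)\neq\varnothing,\ Y_1(x,t)\in\eta_{t-1}\cap\zeta^2_{t-1},\ \zeta_t(x)=1).$$
At earlier times, $p$ and $G$ are set to zero. The next lemma shows that the presence of both types produces a gain nearby, with a constant that does not depend on their distance.

\begin{lemma}\label{lem:contact}
There is an integer $K=K(d,\lambda)$ such that, for all integers $r\geq1$ and $s\geq s_0$,
$$I_r(x,s)\leq C\sum_{(y,u)\in\Delta}p(y,u)\quad\text{and}\quad I_r(x,s)\leq\frac C\ep\sum_{(y,u)\in\Delta}G(y,u),$$
where $\Delta=\Lambda_{Kr}(x)\times\{s+1,\dots,s+Kr\}$.
\end{lemma}

\begin{proof}
Condition on $\F_s$, and suppose that $\mathcal E$ occurs and that $\zeta_s(y_1)=1$ and $\zeta_s(y_2)=2$ for some $y_1,y_2\in\Lambda_r(x)$.

\emph{Step 1: the two types meet.} By~\eqref{eq:hit}, the Harris--FKG inequality and~\eqref{eq:speed}, there are integers $K_1,K_2$, depending only on $d$ and $\lambda$, with the following property. With probability at least $c$, both $(y_1,s)$ and $(y_2,s)$ are joined to $(x,s+K_1r)$ by basic paths inside $\Lambda_{K_2r}(x)$. The process $\zeta$ is nonzero along both paths, so it changes type along one of them. This requires a conversion or a jump onto a site of the other type. In either case a 1 and a 2 are adjacent just before.

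Let $\sigma\geq s$ be the first time at which $\zeta$ has an adjacent 1 and 2 in $\Lambda_{K_2r+1}(x)$. We have shown that $\sigma\leq s+K_1r$ with probability at least $c$. Choose such a pair by a fixed rule, with $\zeta_\sigma(x_0)=1$ and $\zeta_\sigma(x_1)=2$, and put $x_k=x_0+k(x_1-x_0)$.

\emph{Step 2: the 2 is placed in $\eta$.} Let $m=\lceil\sigma\rceil+1$. Given $\F_\sigma$, the following has probability at least $c$: during $(\sigma,m]$ there is no cross at $x_0$ or $x_1$, and exactly one ordinary arrow points at $x_1$, this arrow being plain and coming from $x_0$. Since $x_0\in\eta_\sigma$, we then have
$$\zeta_m(x_0)=1\quad\text{and}\quad x_1\in\eta_m\cap\zeta^2_m.$$
A union bound gives the first inequality, with $K=K_1+K_2+4$.

\emph{Step 3: a descendant of $x_1$ is converted.} We prescribe a list of marks to occur in order during $(m,m+1]$. We also require that, in this interval, there is no other cross at $x_{-3},\dots,x_3$ and no other ordinary arrow pointing at these sites. Further non-ordinary arrows are allowed, since they only create 1s in $\xi$. Each list has at most twelve marks, of which one is required to be special. The event therefore has conditional probability at least $c\ep$. We write $\times_k$ for a cross at $x_k$, and $(k\to l)$ and $(k\Rightarrow l)$ for a plain and a converting arrow from $x_k$ to $x_l$.

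If $i=2$, the list is
$$\times_2,\ (1\to2),\ \times_3,\ (2\to3),\ \times_1,\ \times_2,\ (0\to1),\ (1\to2),\ (2\Rightarrow3),$$
where the first arrow is special if $j=1$, and the second is special if $j=2$. After the first four marks, $\zeta(x_3)=2$. We claim that $\xi(x_3)\neq2$. If $j=1$, a 2 of $\xi$ at $x_1$ has the type 1 neighbor $x_0$, so it cannot use the first arrow, by~\eqref{eq:adv}. If $j=2$, a 2 of $\xi$ born at $x_2$ still has its parent at $x_1$, so it cannot use the second arrow. This proves the claim. The next four marks bring a 1 of $\zeta$ to $x_2$, and the last one converts $x_3$. Thus $\zeta_{m+1}(x_3)=1$, while $Y_1(x_3,m+1)=x_1$.

If $i=1$, the list is
\begin{gather*}
\times_{-1},\ (0\to-1),\ \times_{-2},\ (-1\to-2),\ \times_{-3},\ (-2\to-3),\ \times_{-1},\\
\star,\ \times_0,\ (1\to0),\ (0\to-1),\ (-2\Rightarrow-1),
\end{gather*}
where $\star$ is a special arrow pointing at $x_{-1}$, from $x_{-2}$ if $j=1$ and from $x_0$ if $j=2$. Just before $\star$, the sites $x_{-3},x_{-2},x_0$ are in $\zeta^1\subset\xi^1$. The arrow $\star$ is ignored by $\zeta$ and $\eta$, so $\zeta(x_{-1})=2$ just before the last mark. We claim that $\xi(x_{-1})\neq2$ at that time. If $j=1$, or if $j=2$ and $\xi_m(x_1)=2$, then~\eqref{eq:adv} shows that $\xi(x_{-1})=1$ from the time of $\star$ on. If $\xi_m(x_1)\neq2$, then no 2 of $\xi$ can reach $x_1$, $x_0$ or, after its first cross, $x_{-1}$. This proves the claim, so the last mark converts $x_{-1}$. Thus $\zeta_{m+1}(x_{-1})=1$, while $Y_1(x_{-1},m+1)=x_1$.

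In all cases, the event defining $G(y,u)$ occurs for some $(y,u)\in\Delta$ with conditional probability at least $c\ep$. A union bound gives the second inequality.
\end{proof}

For a small constant $\gamma=\gamma(d,\lambda)>0$, set
\begin{gather*}
Q_\omega p(x,t)=\sum_{n,z}q_\omega(n,z)\,p(x+z,t-n),\\
\bar G(x,t)=\sum_{y,u}e^{-\gamma(|y-x|+|u-t|)}G(y,u),\qquad h(x,t)=e^{-\gamma(t-s_0)-\gamma(L-|x|)^+}.
\end{gather*}
Both the loss due to adverse arrows and the cost of a drift are bounded by the averaged gain $\bar G$.

\begin{lemma}\label{lem:renewal}
If $\gamma$ is small enough then, for all $x$, all $\omega\neq0$ and all integers $t\geq s_0$, we have at $(x,t)$
\begin{align}
p&\leq Q_0p-G+C(\delta/\ep)\,\bar G+Ch,\label{eq:ren}\\
|Q_\omega p-Q_{-\omega}p|&\leq(C/\ep)\,\bar G+Ch.\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
For $t=s_0$, both bounds follow from $p(y,s_0)\leq\ind\{|y|>L\}$. Let $t>s_0$.

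\emph{Step 1: localization.} Let $R_n$ be the smallest integer $r\geq n\vee\ell$ such that every path of duration at most $n$ ending in $\Lambda_\ell(x)\times\{t\}$ stays in $\Lambda_r(x)$. Let $A_{n,r}$ be the event that an adverse arrow points into $\Lambda_r(x)$ during $(t-n,t]$. We claim that, for all searches,
\begin{equation}\label{eq:local}
P(T_\omega(n),R_n=r)\leq Ce^{-cr},\qquad P(T_0(n),R_n=r,A_{n,r})\leq C\delta e^{-cr}.
\end{equation}
By~\eqref{eq:speed}, there is a constant $C_0$ such that $P(R_n=r)\leq Ce^{-r/2}$ for $r>C_0n$. This gives the first bound for $r>C_0n$, and Lemma~\ref{lem:kernel}(a) gives it for $n\leq r\leq C_0n$. In the latter range the second bound also follows, because $A_{n,r}$ is independent of $T_0(n)$ and has probability at most $C\delta r^{d+1}$.

For $r>C_0n$, condition on the crosses and on the positions of the ordinary arrows, which determine $R_n$. Each ordinary arrow is then adverse with probability $1-e^{-2\delta}\leq2\delta$. If $V$ is the number of ordinary arrows pointing into $\Lambda_r(x)$ during $(t-n,t]$, the Cauchy--Schwarz inequality gives
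$$P(R_n=r,A_{n,r})\leq2\delta\,E(V;R_n=r)\leq C\delta r^{d+1}e^{-r/4}.$$
This proves~\eqref{eq:local}.

We record two consequences, valid for $\gamma$ small. First, by Lemma~\ref{lem:contact},
\begin{equation}\label{eq:sum}
\sum_{n=0}^{t-s_0}\sum_{r\geq n\vee1}e^{-cr}I_r(x,t-n)\leq\frac C\ep\sum_{r\geq1}(r+1)e^{-cr}\sum_{|y-x|,\,|u-t|\leq Kr}G(y,u)\leq\frac C\ep\,\bar G(x,t).
\end{equation}
Second, let $\mathcal B$ be the event that one of the searches has a trial at a depth $n>t-s_0$ with $R_n>L-|x|$. Then
\begin{equation}\label{eq:bdry}
P(\mathcal B)\leq C\sum_{r>(t-s_0)\vee(L-|x|)}(r+1)e^{-cr}\leq Ch(x,t).
\end{equation}

\emph{Step 2: proof of~\eqref{eq:ren}.} The \emph{color} of a successful trial at depth $n$ is the value of $\zeta_{t-n}$ at its candidate. It is 1 or 2 by Proposition~\ref{prop:coupling}. Since $T_\omega(n,z)$ is independent of $\F_{t-n}$, \eqref{eq:success} gives
\begin{equation}\label{eq:Q}
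Q_\omega p(x,t)=P(\mathcal E,\text{ the $\omega$-search succeeds at a depth $\leq t-s_0$ with color 2}).
\end{equation}
On the event defining $p(x,t)$, the $0$-search succeeds at some depth $n$. We distinguish three cases.

Suppose first that $n\leq t-s_0$ and that the color is 2. This case has probability at most $Q_0p-G$, because the event defining $G(x,t)$ is contained in the event in~\eqref{eq:Q} and has $\zeta_t(x)=1$.

Suppose next that $n>t-s_0$. By Proposition~\ref{prop:coupling}(a), a path joins $\zeta^2_{s_0}\times\{s_0\}$ to $(x,t)$. On $\mathcal E$ it starts outside $\Lambda_L$, so $\mathcal B$ occurs.

Suppose finally that $n\leq t-s_0$ and that the color is 1. Since $\zeta_t(x)=2$, the box $\Lambda_{R_n}(x)$ meets both $\zeta^1_{t-n}$ and $\zeta^2_{t-n}$. Along the free path from the candidate to $(x,t)$, the type changes from 1 to 2. This can only happen at a jump, say at time $s$, onto a site $y$ with $\zeta_{s-}(y)=2$. There is then a path from time $t-n$ to $(y,s-)$, and by freeness it uses an adverse arrow. This path extends to $(x,t)$, so $A_{n,R_n}$ occurs. The events in~\eqref{eq:local} are independent of $\F_{t-n}$. Hence this case has probability at most
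$$\sum_{n=1}^{t-s_0}\sum_{r\geq n}C\delta e^{-cr}I_r(x,t-n).$$
Now~\eqref{eq:ren} follows from~\eqref{eq:sum} and~\eqref{eq:bdry}.

\emph{Step 3: proof of~\eqref{eq:drift}.} Suppose that the event in~\eqref{eq:Q} occurs for exactly one of $\omega$ and $-\omega$. By~\eqref{eq:success}, both searches succeed. Let $n$ be the larger of the two depths, so that $T_\omega(n)\cup T_{-\omega}(n)$ occurs. If $n>t-s_0$, tracing the other candidate, which has color 2, back to time $s_0$ shows that $\mathcal B$ occurs. If $n\leq t-s_0$, the two colors differ. Tracing both candidates back to time $t-n$ then shows that $\Lambda_{R_n}(x)$ meets both $\zeta_{t-n}^1$ and $\zeta_{t-n}^2$. We conclude by independence, the first bound in~\eqref{eq:local}, \eqref{eq:sum} and~\eqref{eq:bdry}.
\end{proof}

We now sum these inequalities against a slowly varying weight that moves at constant velocity.

\begin{lemma}\label{lem:weight}
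If $\kappa=\kappa(d,\lambda)$ is small enough, there is $v_0\geq c\ep$, with $1/v_0$ an integer, such that
$$p(x,t)\leq C'e^{-c'L}\quad\text{whenever }0\leq t-s_0\leq3L/v_0\text{ and }|x|\leq L/2+v_0(t-s_0).$$
The constants $v_0,c',C'$ do not depend on $s_0$, $L$ or $\xi_0$.
\end{lemma}

\begin{proof}
Let $v_0\leq1$, and take $y_0,w\in\R^d$ with $|y_0|\leq L/2$ and $|w|\leq v_0$. Let $\bar n=\sum_{n,z} n\,q_0(n,z)\in[1,C]$, and consider the signed kernel
$$q=q_0-\frac{\bar n}{2\mu}\sum_{k=1}^dw_k\,(q_{e_k}-q_{-e_k}),$$
with associated operator $Q$. By Lemma~\ref{lem:kernel}, $|q(n,z)|\leq Ce^{-c(n+|z|)}$ and
\begin{equation}\label{eq:mom}
\sum_{n,z}q(n,z)=1,\qquad\sum_{n,z}n\,q(n,z)=\bar n,\qquad\sum_{n,z}(z+nw)\,q(n,z)=0.
\end{equation}
By Lemma~\ref{lem:renewal},
\begin{equation}\label{eq:tilt}
p\leq Qp-G+C\,\frac{\delta+v_0}{\ep}\,\bar G+Ch.
\end{equation}

For $0<\beta\leq\theta$, define
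$$W(x,t)=e^{-\beta(t-s_0)}\,\psi\big(\theta(x-y_0-(t-s_0)w)\big),\qquad\psi(y)=\exp\Big(-\sqrt{1+\|y\|_2^2}\Big).$$
The function $\log\psi$ is Lipschitz, and the derivatives of $\psi$ of order one and two are bounded by $C\psi$. In particular $W(x,t)\leq W(y,u)\,e^{C\theta(|x-y|+|t-u|)}$. For $\theta\leq\theta_0(d,\lambda)$, it follows that
\begin{equation}\label{eq:WG}
\sum W\bar G\leq C\sum WG.
\end{equation}
Here and below, unindexed sums are over $x\in\Z^d$ and integers $t\geq s_0$. They are finite because $W$ is summable.

Next we apply Taylor's formula to $(a,y)\mapsto e^{-a}\psi(y)$ with increment $(\beta n,-\theta(z+nw))$. The remainder is at most $C\theta^2(n+|z|)^2e^{C\theta(n+|z|)}$ times the value at the base point. By~\eqref{eq:mom}, after decreasing $\theta_0$,
$$\sum_{n,z}q(n,z)\,W(y-z,u+n)\leq(1-\beta\bar n+C_1\theta^2)\,W(y,u),$$
where $C_1=C_1(d,\lambda)$. Take $\beta=(C_1+1)\theta^2$, and decrease $\theta_0$ again so that $\beta\leq\theta\leq\gamma/2$. Since $p$ is nonnegative and vanishes before $s_0$,
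\begin{equation}\label{eq:WQ}
\sum W\,Qp\leq(1-\theta^2)\sum Wp.
\end{equation}

By~\eqref{eq:WG}, there is $c_1=c_1(d,\lambda)\in(0,1)$ such that, when $\delta,v_0\leq c_1\ep$, the two terms of~\eqref{eq:tilt} involving $G$ and $\bar G$ have a nonpositive total against $W$. We decrease $\kappa$ so that $\delta\leq c_1\ep$, and we set $v_0=1/\lceil1/(c_1\ep)\rceil$. Then~\eqref{eq:tilt} and~\eqref{eq:WQ} give
$$\theta^2\sum Wp\leq C\sum Wh\leq C\sum_{x\in\Z^d}e^{-\theta|x-y_0|-\theta(L-|x|)^+}\leq C\theta^{-d}e^{-\theta L/4},$$
where the last step uses $|x-y_0|+(L-|x|)^+\geq L/2$.

Given $(x,t)$ as in the statement, choose $y_0$ and $w$ with $x=y_0+(t-s_0)w$. Keeping only this term of the sum, we obtain
$$p(x,t)\leq C\theta^{-d-2}\exp(3\beta L/v_0-\theta L/4).$$
Since $\beta$ is of order $\theta^2$, we can fix $\theta\leq\theta_0$ such that $3\beta/v_0\leq\theta/8$.
\end{proof}

\begin{proposition}\label{prop:expand}
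For all initial configurations and all integers $s_0\geq0$ and $L\geq1$,
$$P\big(\mathcal E,\ \zeta_t^2\cap\Lambda_{L/4+v_0(t-s_0)}\neq\varnothing\text{ for some real }t\in[s_0,s_0+2L/v_0]\big)\leq C'e^{-c'L}.$$
\end{proposition}

\begin{proof}
We may assume that $r=\lfloor L/4K\rfloor\geq1$. Let $(x,t)$ be in the region considered, with $t$ an integer. Every site of $\eta_t$ has type 1 or 2 in $\zeta_t$, so
$$P(\mathcal E,\zeta_t(x)=2)\leq P(\eta_t\cap\Lambda_r(x)=\varnothing)+\sum_{y\in\Lambda_r(x)}p(y,t)+I_r(x,t).$$
This is at most $C'e^{-c'L}$ by~\eqref{eq:hole}, the first inequality of Lemma~\ref{lem:contact}, and Lemma~\ref{lem:weight}. A 2 of $\zeta$ can only be removed by a cross or a converting arrow. By the strong Markov property, for integers $t>s_0$,
$$P(\mathcal E,\ \zeta_s(x)=2\text{ for some }s\in[t-1,t])\leq e^{1+\lambda}P(\mathcal E,\zeta_t(x)=2).$$
It remains to sum over at most $C'L^{d+1}$ points $(x,t)$.
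\end{proof}

We iterate this estimate on increasing scales. Decrease $\kappa$ a last time so that $v\leq v_0/16$. Put
$$L_k=2^kL\quad\text{and}\quad t_k=2(L_k-L)/v_0\quad\text{for }k\geq0.$$
Suppose that $\Lambda_L(z)\subset\xi_0^1$. We say that \emph{the invasion from $z$ fails at step $k$} if $k$ is the first index such that $\zeta^2_t$ meets $\Lambda_{L_k/4+v_0(t-t_k)}(z)$ for some $t\in[t_k,t_{k+1}]$. At time $t_{k+1}$ this radius exceeds $L_{k+1}$. Hence Proposition~\ref{prop:expand}, translated by $z$, gives
\begin{equation}\label{eq:fail}
P(\text{the invasion from $z$ fails at step $k$}\mid\xi_0)\leq C'e^{-c'L_k}.
\end{equation}
The radius is always at least $v_0t/8\geq2vt$. By Proposition~\ref{prop:coupling}, if the invasion never fails then
\begin{equation}\label{eq:cone}
\xi_t^2\cap\Lambda_{2vt}(z)=\varnothing\quad\text{and}\quad\eta_t\cap\Lambda_{2vt}(z)\subset\xi_t^1\quad\text{for all }t\geq0.
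\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $L$ so that the bounds~\eqref{eq:fail} sum to at most $1/2$, and let $H$ be the event~\eqref{eq:takeover}. Suppose that $\xi_n(z)=1$ at an integer time $n$. Order the other sites of $\Lambda_L(z)$ so that each is adjacent to $z$ or to an earlier site. Require that, during $(n,n+1]$, each of them in turn receives a cross and then a basic arrow from such a neighbor, and that the box receives no other cross or ordinary arrow. This has probability at least $c'$, and it implies $\Lambda_L(z)\subset\xi_{n+1}^1$.

Now start new copies of $\eta$ and $\zeta$ at time $n+1$. With conditional probability at least $1/2$, the time-shifted version of~\eqref{eq:cone} holds. The new copy of $\eta$ contains the original one, and $\Lambda_{vt}\subset\Lambda_{2v(t-n-1)}(z)$ for large $t$, so $H$ occurs. Therefore
$$P(H\mid\F_n)\geq c'/2\quad\text{on }\{\xi_n^1\neq\varnothing\}.$$
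L\'evy's zero-one law shows that $H$ holds almost surely on $S_1$. Conversely, $H\subset S_1$ almost surely, because $P(\eta_n\cap\Lambda_{vn}=\varnothing)\to0$ by~\eqref{eq:hole}. Taking $n=0$ gives $P(S_1)\geq c'/2$.

If $\xi^1_0$ is infinite then, almost surely, for each $n$ one of its sites has no cross in $[0,n]$. Thus $P(S_1)=1$, and the last assertion follows from~\eqref{eq:takeover} and $P(x\in\eta_t)\geq\rho$.
\end{proof}

\section{Proof of Theorem~\ref{th:exp}}

We launch $n$ invasions along a line and show that they all fail with probability at most $e^{-n}$. Let $D\geq L$ be integers and $o_m=mDe_1$. For $m\geq1$, let $z_m$ be the first site of $\Lambda_D(o_m)$, in lexicographic order, such that $\Lambda_L(z_m)\subset\xi_0^1$. Let $F_m$ be the event that there is no such site or that the invasion from $z_m$ fails. By~\eqref{eq:fail}, $P(F_m)$ can be made arbitrarily small by taking $L$ large and then $D$ large.

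We first show that a failure can be detected locally. Let $r\geq4$ be an integer, and let $b\in(0,1/9)$. The steps with $L_k\leq brD$ only involve sites of $\Lambda_{rD/2}(o_m)$ and times up to $T=4brD/v_0$. The effect of an arrow on $(\xi,\zeta)$ depends only on the states within distance 2 of its head. Call a sequence of arrows a \emph{crossing} if their times increase within $[0,T]$, their heads lie in $\Lambda_{rD}(o_m)$, successive heads are within distance 2, the first head is outside $\Lambda_{rD-2}(o_m)$, and the last is in $\Lambda_{rD/2}(o_m)$. Counting as in~\eqref{eq:speed}, a crossing exists with probability at most $C(rD)^d\exp(C'T-rD/4)$. We fix $b$, independently of $L$, $D$ and $r$, so that this is at most $C'e^{-c'rD}$.

Let $F_{m,r}\subset F_m$ be the event that there is no crossing and that either $z_m$ does not exist or its invasion fails at a step with $L_k\leq brD$. This event is determined by the initial states, the crosses and the incoming arrows at the sites of $\Lambda_{rD}(o_m)$. By~\eqref{eq:fail},
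$$P(F_m\setminus F_{m,r})\leq C'e^{-c'rD},$$
with constants independent of $L$ and $D$. Hence $r_m=\inf\{r\geq4:F_{m,r}\text{ occurs}\}$ is almost surely finite on $F_m$. The event $\{r_m=r\}$ is determined by the same data as $F_{m,r}$. It is contained in $F_m$ if $r=4$, and in $F_m\setminus F_{m,r-1}$ if $r>4$. We can therefore fix $L$ and $D$ so that
$$P(r_m=r)\leq e^{-28r}\quad\text{for all }r\geq4.$$

Suppose that $F_1,\dots,F_n$ all occur. By the Vitali covering lemma, there is $J\subset\{1,\dots,n\}$ such that the intervals $[m-r_m,m+r_m]$, $m\in J$, are disjoint and their threefold enlargements cover $\{1,\dots,n\}$. In particular $\sum_{m\in J}r_m\geq n/7$. For given $J$ and given radii, the corresponding boxes are disjoint, so the events are independent. Thus
$$P(F_1\cap\dots\cap F_n)\leq\sum_Je^{-2n}\Big(\sum_{r\geq4}e^{-14r}\Big)^{\card J}\leq2^ne^{-2n}\leq e^{-n}.$$
Outside this event, \eqref{eq:cone} holds for some $z$ with $|z|\leq(n+1)D$. There is then no 2 in $\Lambda_{vs}$ at any time $s\geq(n+1)D/v$. Taking $n=\lfloor vt/D\rfloor-1$ for large $t$ proves the theorem, with constants that also depend on the initial density of 1s. \qed

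\section{Proof of Theorem~\ref{th:cc}}

On $S_1^c$, the 1s disappear at a finite stopping time. Since $a_{22}=0$, the 2s then form a contact process with parameter $\lambda$. By the complete convergence theorem~\cite[Theorem I.2.27]{L}, this process converges in law to the mixture of $\nu_2$ and $\nu_0$ weighted by its survival and extinction probabilities. By the strong Markov property, this accounts for the last two terms of the limit.

On $S_1$, the 2s eventually leave every finite set by Theorem~\ref{th:main}. By inclusion-exclusion, it remains to show that, for finite $B\subset\Z^d$,
\begin{equation}\label{eq:cc}
P(S_1,\ \xi_t^1\cap B\neq\varnothing)\longrightarrow P(S_1)\,\nu_1(\xi^1\cap B\neq\varnothing).
\end{equation}
Fix $s>0$. Let $\hat B_s$ be the set of sites $y$ such that $(y,t-s)$ is joined to $B\times\{t\}$ by moving forward in time, avoiding crosses and using arrows with labels at most $\lambda$. This set is independent of $\F_{t-s}$, and has the law at time $s$ of the contact process with parameter $\lambda$ started from $B$.

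Since $a_{11}=0$, a 1 with no type 2 neighbor has fitness exactly $\lambda$. By~\eqref{eq:takeover} and~\eqref{eq:speed}, the following therefore hold on $S_1$, outside an event whose probability vanishes as $t\to\infty$:
$$\xi_t^1\cap B\neq\varnothing\iff\xi^1_{t-s}\cap\hat B_s\neq\varnothing,\qquad\text{and}\qquad\eta_{t-s}\cap\hat B_s\subset\xi^1_{t-s}.$$
Moreover, $S_1$ differs from $\{\xi^1_{t-s}\neq\varnothing\}\in\F_{t-s}$ by an event of vanishing probability. Using independence and~\eqref{eq:hole}, we obtain
$$\limsup_{t\to\infty}\big|P(S_1,\ \xi_t^1\cap B\neq\varnothing)-P(S_1)P(\hat B_s\neq\varnothing)\big|\leq E\big(e^{-c\card\hat B_s};\hat B_s\neq\varnothing\big).$$
As $s\to\infty$, the right-hand side tends to zero, because the size of a surviving contact process tends to infinity. By self-duality, $P(\hat B_s\neq\varnothing)\to\nu_1(\xi^1\cap B\neq\varnothing)$. This proves~\eqref{eq:cc}. \qed

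\end{document}
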